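\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\fish}{J_{\rm st}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\was}{\mathcal{W}}

\begin{document}

\title{Exact worst-case rates in the information-theoretic Central Limit
Theorem for normally perturbed FKG systems with polynomial covariance decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson proved that normalised sums of a stationary, finitely susceptible FKG
system, perturbed by a normal of fixed variance, converge in Fisher
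information. We determine how far this can be made quantitative when the
covariances and the tails of the variables obey polynomial bounds. For a sum
over $n$ sites, in any dimension, the Fisher information and the relative
entropy have expansions in the cumulants with remainder $O((n\log n)^{-s/2})$,
for an explicit $s$. We construct stationary FKG systems whose remainders have
exactly this order. For bounded variables with covariances $O(\|u\|^{-\beta})$
on $\mathbb Z^d$, where $\beta>d$, we have $s=\beta/d-1$, and the rate $1/n$ is
guaranteed if and only if $\beta\geq 3d$.
\end{abstract}

\section{Introduction and notation}

The Central Limit Theorem can be read as a statement that entropy approaches
its maximum, and it is natural to ask how quickly it does so. For independent
identically distributed variables much is known. Barron \cite{barron} proved
convergence, and Johnson and Barron \cite{jb} obtained the rate $1/n$ under a
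Poincar\'e inequality. Bobkov, Chistyakov and G\"otze \cite{bcg1,bcg2} expanded
the relative entropy and the Fisher information in powers of $1/n$, to an
accuracy set by the number of finite moments.

Johnson \cite{johnson} carried the information-theoretic approach over to FKG
systems, strengthening the Central Limit Theorem of Newman \cite{newman}. His
theorem gives no rate. In this paper we find the best rate that follows from
polynomial bounds on the covariances and the tails. The obstruction is a rare
droplet of aligned variables, just large enough to move the sum beyond the
range of normal fluctuations. We build a system from such droplets, and prove
that no FKG system satisfying the same bounds does worse.

\begin{definition}
Random variables $(X_u)_{u\in\mathbb Z^d}$ form an FKG system if any two
bounded increasing functions of finitely many of them have non-negative
covariance. The system is symmetric if $(-X_u)$ has the same law as $(X_u)$.
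\end{definition}

Independent variables are FKG, and the property passes to increasing functions
and to limits in law \cite{epw}. Our systems have mean zero and finite
variances. We write $\|u\|$ for the maximum norm on $\mathbb Z^d$, $\phi_t$ for
the $N(0,t)$ density, and $Z^{(t)}$ for a $N(0,t)$ variable independent of
everything else.

\begin{definition}
For densities $f,g$ put $D(f\|g)=\int f\log(f/g)$ and
$J(f\|g)=\int f\,(f'/f-g'/g)^2$, where a random variable may stand for its
density. Fix $\tau>0$. For a set $A\subset\mathbb Z^d$ of $n$ sites, let
$$U=n^{-1/2}\sum_{u\in A}X_u,\qquad V=U+Z^{(\tau)},\qquad v=\var V .$$
The standardised Fisher information is $\fish(V)=vJ(V\|\phi_v)$, and the
relative entropy is $D(V)=D(V\|\phi_v)$.
\end{definition}

Theorem 1.7 of \cite{johnson}, with the remark following it, shows that
$\fish(V)\to0$ along boxes if the system is stationary and
$\sum_u\cov(X_0,X_u)<\infty$. We use quantitative forms of finite
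susceptibility and finite variance. The first is a bound on the coefficient of
Cox and Grimmett \cite{cg}.

\begin{condition}[Covariance decay]\label{c:cov}
For some $\alpha\in(0,\infty)$, all $u$ and all $r\geq0$,
$$\sum_{u':\,\|u'-u\|\geq r}\cov(X_u,X_{u'})\leq K(1+r)^{-\alpha d}.$$
\end{condition}

\begin{condition}[Tail decay]\label{c:tail}
For some $q\in(0,\infty]$, all $u$ and all $x\geq1$, we have
$\ep X_u^2I(|X_u|>x)\leq Kx^{-q}$. For $q=\infty$ this means that $|X_u|\leq1$.
\end{condition}

The two exponents combine into one:
$$\lambda=\frac{1+\alpha}{q},\qquad s=\frac{\alpha}{1+\lambda},\qquad
\mbox{so that}\quad 1+\frac1s=\Big(1+\frac1\alpha\Big)\Big(1+\frac1q\Big).$$
Since $s<q$, the cumulants $\kappa_j$ of $U$ exist for $j<s+2$. For
$3\leq j<s+2$, let $\gamma_j=\kappa_j/v^{j/2}$ be the standardised cumulants of
$V$.

\begin{definition}\label{d:poly}
Treat $\gamma_3,\gamma_4,\ldots$ as indeterminates, with $\gamma_j$ of weight
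$j-2$. Writing $\partial=d/dx$, define the formal Edgeworth series $e$ by
$\phi_1(1+e)=\exp(\sum_{j\geq3}\gamma_j(-\partial)^j/j!)\,\phi_1$. Let
$\mathcal J_i$ and $\mathcal D_i$ be the parts of weight $2i$ of the formal
series
$$\int\phi_1\frac{(e')^2}{1+e}\qquad\mbox{and}\qquad
\int\phi_1\big((1+e)\log(1+e)-e\big).$$
Evaluating these at the standardised cumulants of $V$, define
$$R_J=\fish(V)-\sum_{1\leq i\leq s/2}\mathcal J_i,\qquad
R_D=D(V)-\sum_{1\leq i\leq s/2}\mathcal D_i .$$
\end{definition}

The parts of odd weight vanish, by the substitution $x\mapsto-x$. Every
monomial has at least two factors, so $\mathcal J_i$ and $\mathcal D_i$ involve
only $\gamma_3,\ldots,\gamma_{2i+1}$. For instance $\mathcal J_1=\gamma_3^2/2$
and $\mathcal D_1=\gamma_3^2/12$, and if $\gamma_3=0$ then
$\mathcal J_2=\gamma_4^2/6$ and $\mathcal D_2=\gamma_4^2/48$. For $s<2$ the
sums are empty, so that $R_J=\fish(V)$ and $R_D=D(V)$.

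\begin{theorem}\label{t:lower}
For every $d\geq1$, $\alpha\in(0,\infty)$ and $q\in(0,\infty]$ there is a
stationary symmetric FKG system with
$\cov(X_0,X_u)\leq(1+\|u\|)^{-d(1+\alpha)}$, satisfying Conditions \ref{c:cov}
and \ref{c:tail} with some $K=K_0(d,\alpha)\geq1$, and with the following
property. For each $\tau>0$ there is $c>0$ such that, for all sufficiently
large cubes $A$,
$$\min(R_J,R_D)\geq c\,(n\log n)^{-s/2}.$$
If $q=\infty$ the variables take values in $\{-1,0,1\}$.
\end{theorem}

The matching upper bound needs no stationarity, and holds for sets of any
shape.

\begin{theorem}\label{t:upper}
There is $C=C(d,\alpha,q,K,\tau)$ such that, for every FKG system satisfying
Conditions \ref{c:cov} and \ref{c:tail} and every set $A$ of $n\geq2$ sites,
$$|R_J|+|R_D|\leq C\,(n\log n)^{-s/2}.$$
Moreover $|\mathcal J_i|+|\mathcal D_i|\leq Cn^{-i}$ for $1\leq i\leq s/2$.
\end{theorem}

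\begin{corollary}\label{c:rate}
Fix $d,\alpha,q,\tau$ and $K\geq K_0$, and let $A$ be a large cube. Over
stationary FKG systems satisfying Conditions \ref{c:cov} and \ref{c:tail}, the
suprema of $\fish(V)$ and $D(V)$ both have exact order
$$n^{-1}+(n\log n)^{-s/2}.$$
Over those systems which are also symmetric, the exact order is
$n^{-2}+(n\log n)^{-s/2}$.
\end{corollary}

For bounded variables with covariances $O(\|u\|^{-\beta})$, $\beta>d$, the rate
$1/n$ is therefore guaranteed exactly when $\beta\geq3d$. With symmetry, the
rate $1/n^2$ is guaranteed exactly when $\beta\geq5d$. Letting $\beta$ approach
$d$ shows that no power of $n$ is a valid rate under Johnson's hypotheses, even
for three-valued spins. On the other hand, bounded FKG systems with
exponentially decaying covariances have expansions to all orders.

The closest results are those for independent identically distributed variables
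with $2+q$ moments. The remainder in \cite{bcg1} for relative entropy is
$o((n\log n)^{-q/2})$. The bound in \cite{bcg2} for Fisher information is
larger by a factor $\sqrt{\log n}$. For $q<2$, the examples in \cite{bcg1} come
within a factor $(\log n)^{1+\varepsilon}$ of the entropy bound, and like ours
they rely on rare large values. Those papers need no normal perturbation,
whereas we keep Johnson's fixed $\tau>0$ throughout.

For FKG systems, rates have been studied in Kolmogorov distance by Birkel
\cite{birkel} and Bulinski \cite{bulinski}, and in $L^1$ distance by Goldstein
and Wiroonsri \cite{gw}. Liu and Austern \cite{la} obtain transport bounds from
cumulant expansions under strong mixing, which we do not assume. We know of no
earlier published rate in Fisher information or relative entropy for FKG
systems under covariance and tail conditions alone.

\section{Fisher information and cumulants}

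In this section and in Section \ref{s:stein}, $C$ denotes a constant depending
only on $d,\alpha,q,K,\tau$, and $L$ denotes a quantity of the form
$C(\log n)^C$. Both may change from line to line. We take $n$ large, and for a
parameter $1\leq\Lambda\leq\sqrt{\log n}$ we put
$$b=\Lambda\sqrt n,\qquad M=b^{1/(1+\lambda)},\qquad
\theta=b^{-s}=M^{-\alpha}.$$
Note that $\theta\leq n^{-s/2}\leq L\theta$. To clip a variable $X$ at $a$ is
to replace it by $\max(-a,\min(X,a))$. Let $\xi_u$ be $X_u$ clipped at
$M^\lambda$, centred and divided by $\sqrt n$. Write $W_B=\sum_{u\in B}\xi_u$
and $W=W_A$.

The FKG property enters the upper bound only through the next result, whose
proof is given in Section \ref{s:stein}. Let $\mathcal H$ be the class of
functions with 1-Lipschitz derivative.

\begin{proposition}\label{p:stein}
Under the hypotheses of Theorem \ref{t:upper}:
\begin{enumerate}
\item[(a)] $|\kappa_j|\leq Cn^{-(j-2)/2}$ for $2\leq j<s+2$.
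\item[(b)] $\ep(U-W)^2\leq C\theta$, and $|\ep h(U)-\ep h(W)|\leq C\theta$ for
$h\in\mathcal H$.
\item[(c)] There are constants $N,C_1$, depending only on $s$ and $d$, such
that for every smooth $f$ whose derivatives of positive order are bounded,
$$\Big|\ep Wf(W)-\sum_{2\leq j<s+2}\frac{\kappa_j}{(j-1)!}\ep f^{(j-1)}(W)\Big|
\leq\err(f),$$
where $\err(f)=L\theta\,\ep f^*(W)+C\theta(\|f'\|_\infty+\Lambda[f])$ and
$$f^*(x)=\max_{1\leq j\leq N}\sup_{|y|\leq C_1\Lambda}|f^{(j)}(x+y)|,\qquad
[f]=\max_{2\leq j\leq N}\|f^{(j)}\|_\infty .$$
\end{enumerate}
\end{proposition}

The form of $\err(f)$ matters. The uncontrolled power of $\log n$ multiplies
only a local average of the derivatives, and this average will be small for the
test function we need.

We pass from test functions to Fisher information through the quadratic
Wasserstein distance $\was$. Recall from \cite{be,ov} that if a smooth positive
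density $\nu$ satisfies $-(\log\nu)''\geq1/a$, then
\begin{equation}\label{e:lsi}
\was(\mu,\nu)^2\leq2aD(\mu\|\nu),\qquad D(\mu\|\nu)\leq\frac a2J(\mu\|\nu).
\end{equation}
The next lemma is a version of a known regularisation estimate; compare
\cite{bgl}.

\begin{lemma}\label{l:reg}
If $\mu$ has finite variance and $\nu$ is a log-concave density, then
$$D(\mu*\phi_{2t}\|\nu*\phi_{2t})\leq\frac{\was(\mu,\nu)^2}{4t},\qquad
J(\mu*\phi_{2t}\|\nu*\phi_{2t})\leq\frac{\was(\mu,\nu)^2}{t^2}.$$
\end{lemma}

\begin{proof}
Joint convexity of $D$, applied to an optimal coupling, gives the first bound.
It also gives $D(\tilde\mu\|\tilde\nu)\leq\was(\mu,\nu)^2/2t$ for
$\tilde\mu=\mu*\phi_t$ and $\tilde\nu=\nu*\phi_t$. Let $\mu_x$ and $\nu_x$ be
the densities in $y$ proportional to $\tilde\mu(y)\phi_t(x-y)$ and
$\tilde\nu(y)\phi_t(x-y)$. The scores of $\mu*\phi_{2t}$ and $\nu*\phi_{2t}$ at
$x$ differ by $1/t$ times the difference of the means of $\mu_x$ and $\nu_x$.
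Since $-(\log\nu_x)''\geq1/t$, (\ref{e:lsi}) bounds the squared difference of
the scores by $2D(\mu_x\|\nu_x)/t$. By the chain rule, the average of
$D(\mu_x\|\nu_x)$ under $\mu*\phi_{2t}$ is at most $D(\tilde\mu\|\tilde\nu)$.
\end{proof}

We also need Rio's comparison of Wasserstein and Zolotarev distances \cite{rio}
(see also \cite{bb}), with an added bound on the size of the test function.

\begin{lemma}\label{l:test}
Let $\mu,\nu$ have finite variances and put $w=\was(\mu,\nu)$. There is
$h\in\mathcal H$ with $\int h\,d\mu-\int h\,d\nu\geq w^2/4$ and
$\int(h')^2d\nu\leq w^2$.
\end{lemma}

\begin{proof}
Let $(S,T)$ be the monotone coupling of $\nu$ and $\mu$, which is optimal. On
its support the two coordinates increase together, so $(T-S)/2$ is a
1-Lipschitz function of $(T+S)/2$. Let $h'$ be a 1-Lipschitz extension of this
function to $\mathbb R$. Comparing $h'$ with its value at the midpoint gives
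$h(T)-h(S)\geq(T-S)^2/2-(T-S)^2/4$ and $|h'(S)|\leq|T-S|$.
\end{proof}

We now show that each remainder is, up to a negligible error, a distance from
$V$ to a nearly normal density. Both theorems will follow from this.

\begin{proposition}\label{p:ref}
Put $r_n=(n\log n)^{-s/2}$. Under the hypotheses of Theorem \ref{t:upper}, for
$n\geq C$ there is a density $\bar\nu\leq2\phi_v$ with
$-(\log\bar\nu)''\geq1/(2v)$ such that
\begin{gather}
J(V\|\bar\nu)+D(V\|\bar\nu)\leq Cr_n,\label{e:close}\\
R_J=vJ(V\|\bar\nu)+o(r_n),\qquad R_D=D(V\|\bar\nu)+o(r_n).\label{e:pyth}
\end{gather}
The $o(r_n)$ terms are uniform over the systems and sets concerned.
\end{proposition}

\begin{proof}
Let $k=\lceil s\rceil+2$, $t=\tau/(k+2)$ and $\sigma^2=\var U\leq K$. For
$1\leq i\leq k+2$ put $V_i=U+Z^{(it)}$ and $v_i=\sigma^2+it$, and let
$G_i\sim N(0,v_i)$. Thus $V_{k+2}=V$. Define
$$Q(z)=\sum_{3\leq j<s+2}\frac{\kappa_jz^j}{j!},\qquad
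P=\sum_{l=0}^k\frac{Q^l}{l!},\qquad
\pi_i=P(-\partial)\phi_{v_i}=\phi_{v_i}(1+e_i).$$
The signed density $\pi_i$ has mass 1 and mean 0, and $\pi_i*\phi_t=\pi_{i+1}$.
The polynomials $Q$ and $e_i$ have bounded degree and coefficients
$O(n^{-1/2})$. Put
$$\Delta_i(h)=\ep h(V_i)-\int h\pi_i,\qquad
\zeta_i=\sup_{h\in\mathcal H}|\Delta_i(h)|.$$
Since $\Delta_i$ vanishes on affine functions, $\zeta_1\leq C$.

\medskip\noindent{\it Step 1: a bound with a logarithmic loss.}
We iterate Stein's equation, as in Barbour \cite{barbour}. For $i\geq2$ and
$h\in\mathcal H$, the function
$$g(x)=\int_0^1\ep h'\big(rx+\sqrt{1-r^2}\,G_i\big)\,dr$$
solves $xg-v_ig'=h-\ep h(G_i)$. It satisfies $|g'|\leq1/2$ and
$\ep g(G_i)^2\leq\ep h'(G_i)^2$. The function $f=g*\phi_{it}$ then solves
\begin{equation}\label{e:stein}
xf-\sigma^2f'=h*\phi_{it}-\ep h(G_i),
\end{equation}
and its derivatives of orders $1$ to $N+1$ are bounded by $C$.

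Let $h_1=Q'(\partial)(g*\phi_t)$, so that $|h_1''|\leq Cn^{-1/2}$. Evaluate
(\ref{e:stein}) at $W$ and apply Proposition \ref{p:stein}(c). Using part (b)
to return from $W$ to $U$, we obtain
$$\ep h(V_i)-\ep h(G_i)=\ep h_1(V_{i-1})+O(\theta+\err(f)).$$
On the other hand $x\pi_i+v_i\pi_i'=P'(-\partial)\phi_{v_i}$ and
$P'=Q'P-Q'Q^k/k!$. The polynomial $Q'Q^k$ has no constant term, and its
coefficients are $O(n^{-(k+1)/2})$. Hence
$$\int h\pi_i-\ep h(G_i)=\int g\,P'(-\partial)\phi_{v_i}
=\int h_1\pi_{i-1}+O(\theta).$$
Subtracting,
\begin{equation}\label{e:rec}
|\Delta_i(h)|\leq Cn^{-1/2}\zeta_{i-1}+C\theta+\err(f).
\end{equation}
Since $\err(f)\leq L\theta$, induction gives
$\zeta_i\leq L\theta+Cn^{-(i-1)/2}$. In particular $\zeta_i\leq L\theta$ for
$i\geq k-1$.

\medskip\noindent{\it Step 2: removing the loss.}
Call a quantity negligible if it decays faster than every power of $n$. Fix a
smooth compactly supported $\chi$ equal to 1 on $[-1,1]$, and put
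$$\nu=\phi_{v_k}(1+e^\circ),\qquad e^\circ(x)=e_k(x)\chi(x/\log n)-c_n,$$
where the negligible constant $c_n$ makes $\int\nu=1$. The function $e^\circ$
and its first four derivatives are bounded by $Ln^{-1/2}$. So for large $n$,
$\nu$ is log-concave and $\phi_{v_k}/2\leq\nu\leq2\phi_{v_k}$. Also
$\int(1+x^2)|\nu-\pi_k|$ is negligible.

Let $w=\was(V_k,\nu)\leq C$, and take $h$ from Lemma \ref{l:test} with
$h(0)=0$. Then $|h(x)|\leq C(1+x^2)$, so (\ref{e:rec}) with $i=k$ gives
\begin{equation}\label{e:w}
w^2/4\leq C\theta+\err(f).
\end{equation}
For this $h$ we have $\ep g(G_k)^2\leq2w^2$, and so $\int g^2\nu\leq4w^2$. As
$g$ is Lipschitz and $\was(W+Z^{(kt)},\nu)\leq w+C\sqrt\theta$, it follows that
$$\ep(g^2*\phi_{kt})(W)\leq C(w^2+\theta).$$
Since $\phi_{kt}\leq C\phi_{v_k}$, we also have $(g^2*\phi_{kt})(0)\leq Cw^2$.
For $j\leq N$, Cauchy--Schwarz gives
$$f^{(j)}(x+y)^2\leq(g^2*\phi_{kt})(x)\int
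\frac{\phi_{kt}^{(j)}(z+y)^2}{\phi_{kt}(z)}\,dz
\leq Ce^{Cy^2}(g^2*\phi_{kt})(x).$$
Therefore $\ep f^*(W)\leq Ce^{C\Lambda^2}(w+\sqrt\theta)$, and
$|f^{(j)}|\leq Ce^{C\Lambda^2}w$ on $[-\Lambda,\Lambda]$. Differentiating
(\ref{e:stein}) $j$ times, for $2\leq j\leq N$, shows that
$$|xf^{(j)}|=|(h*\phi_{kt})^{(j)}-jf^{(j-1)}+\sigma^2f^{(j+1)}|\leq C,$$
so $|f^{(j)}|\leq C/\Lambda$ outside that interval. Altogether,
$$\err(f)\leq C\theta+Le^{C_2\Lambda^2}\theta\,(w+\sqrt\theta),$$
where $C_2$ does not depend on $\Lambda$.

We now fix $\Lambda=\sqrt{\eta\log n}$, with $0<\eta\leq1$ and $C_2\eta<s/4$.
Then $\theta$ is a constant multiple of $r_n$, and
$Le^{C_2\Lambda^2}\sqrt\theta\leq C$. So (\ref{e:w}) becomes
$w^2\leq C\theta+C\sqrt\theta\,w$, whence $w^2\leq C\theta$. Lemma \ref{l:reg}
gives (\ref{e:close}) for $\bar\nu=\nu*\phi_{2t}$.

\medskip\noindent{\it Step 3: identifying the remainders.}
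We have $\bar\nu=\phi_v(1+\bar e)$, where
\begin{equation}\label{e:ebar}
\bar e(x)=\ep\,e^\circ\big(ax+Z^{(2ta)}\big),\qquad a=v_k/v\in[1/2,1].
\end{equation}
Let $\ell=\log(1+\bar e)$. The derivatives of $e^\circ$ vanish for
$|x|>C\log n$, so $|\ell|$ and $(1+|x|)|\ell^{(j)}|$, for $1\leq j\leq4$, are
at most $Ln^{-1/2}$. This gives the stated bounds on $\bar\nu$ and
$(\log\bar\nu)''$.

Put $\Psi=2x\ell'/v-2\ell''-(\ell')^2$. By the definition of $D$, and by
expanding the square in $J$ and integrating by parts,
$$D(V\|\phi_v)=D(V\|\bar\nu)+\ep\ell(V),\qquad
J(V\|\phi_v)=J(V\|\bar\nu)+\ep\Psi(V).$$
The functions $\ell$ and $\Psi$ are bounded, with second derivatives at most
$Ln^{-1/2}$ in modulus. Since $\zeta_{k+2}\leq L\theta$ and
$\int|\bar\nu-\pi_{k+2}|$ is negligible, $\ep\ell(V)$ and $\ep\Psi(V)$ differ
by $o(r_n)$ from
$$\int\ell\bar\nu=\int\phi_v\big((1+\bar e)\log(1+\bar e)-\bar e\big),\qquad
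\int\Psi\bar\nu=\int\phi_v\frac{(\bar e')^2}{1+\bar e}.$$
Expand these integrands to order $k$ in $\bar e$, with error $Ln^{-(k+1)/2}$.
Formula (\ref{e:ebar}) also takes $e_k$ to $e_{k+2}$. So by Jensen's inequality
$\bar e-e_{k+2}$ and its derivative have negligible moments of every order
under $\phi_v$, and we may replace $\bar e$ by $e_{k+2}$.

Rescale $x$ by $\sqrt v$ and multiply the second integral by $v$. We are left
with polynomials in the $\gamma_j$ whose coefficients depend only on $s$. Their
terms of weight at most $s$ are those of Definition \ref{d:poly}, since such a
term has fewer than $k$ factors, each of weight less than $s$. The other terms
are $O(n^{-(\lfloor s\rfloor+1)/2})=o(r_n)$. This proves (\ref{e:pyth}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
The bounds on $\mathcal J_i$ and $\mathcal D_i$ follow from Proposition
\ref{p:stein}(a), which holds for every $n$. For large $n$, combine
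(\ref{e:close}) and (\ref{e:pyth}). For the remaining $n$ use
$2D(V)\leq\fish(V)\leq K/\tau$, which holds because the Fisher information of
$V$ is at most $1/\tau$.
\end{proof}

\section{Construction of an extremal system}

For $k\geq0$ put
$$m_k=2^{kd},\qquad a_k=m_k^\lambda,\qquad b_k=a_km_k,\qquad
p_k=\tfrac14b_k^{-2-s}.$$
Declare each cube of side $2^k$ in $\mathbb Z^d$ to be a droplet of height
$a_k$ with probability $p_k$, independently for all positions and all $k$. Let
$H_u$ be the greatest height of a droplet containing $u$, or zero if there is
none. Let $H'$ be an independent copy of $H$, and set
$$X_u=H_u-H'_u .$$

\begin{lemma}\label{l:ex}
The variables $X_u$ form a stationary symmetric FKG system with
$\cov(X_0,X_u)\leq(1+\|u\|)^{-d(1+\alpha)}$, satisfying Conditions \ref{c:cov}
and \ref{c:tail}. Also $\ep H_u\leq1/2$.
\end{lemma}

\begin{proof}
A site lies in $m_k$ cubes of side $2^k$, and $b_k\geq2^k$, so
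$\ep H_u\leq\sum_kb_kp_k\leq1/2$. Stationarity and symmetry are clear. The
$X_u$ are increasing functions of independent variables, namely the droplet
indicators for $H$ and minus those for $H'$, so they are FKG.

Note that $a_k^2m_kp_k=\frac14m_k^{-1-\alpha}$, and that these numbers at least
halve at each step. For $q<\infty$ we have $m_k^{-1-\alpha}=a_k^{-q}$. Since
$|X_u|\leq\max(H_u,H_u')$,
$$\ep X_u^2I(|X_u|>x)\leq2\sum_{k:\,a_k>x}a_k^2m_kp_k\leq x^{-q}.$$
For $q=\infty$ all the heights are 1, so $X_u\in\{-1,0,1\}$.

Let $T$ be the greatest height of a droplet containing both $0$ and $u$, or
zero if there is none. Given $T$, the variables $H_0$ and $H_u$ are
independent, and their conditional means are 1-Lipschitz in $T$. Hence
$$\cov(H_0,H_u)\leq\ep T^2\leq\sum_{k:\,2^k\geq1+\|u\|}a_k^2m_kp_k
\leq\tfrac12(1+\|u\|)^{-d(1+\alpha)}.$$
This gives the covariance bound, and Condition \ref{c:cov} follows by
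summation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $A$ be a large cube, and take $\bar\nu$ from Proposition \ref{p:ref}. By
(\ref{e:lsi}), $vJ(V\|\bar\nu)\geq D(V\|\bar\nu)$. In view of (\ref{e:pyth}),
it is enough to show that $D(V\|\bar\nu)\geq cr_n$.

For a large constant $B$, let $k$ be least such that
$b_k\geq B\sqrt{n\log n}$. Then $b_k$ has order $\sqrt{n\log n}$, so $m_k=o(n)$
and $np_k\to0$. At least $n/2$ cubes of side $2^k$ lie in $A$. With probability
at least $np_k/4$, one of them, say $F$, is a droplet for $H$.

Condition on the droplets of side $2^k$ for $H$, and suppose that such an $F$
exists. Let $H^-$ be the field built from the droplets of all other sizes. Then
$$\sqrt n\,V\geq b_k+\Big(\sum_{u\in A\setminus F}H_u^--\sum_{u\in A}H'_u
+\sqrt n\,Z^{(\tau)}\Big).$$
Since $\ep H_u-\ep H_u^-\leq b_kp_k$, the bracket has mean at least
$-m_k/2-nb_kp_k\geq-b_k(1/2+o(1))$. The covariance bound for $H$ holds for
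$H^-$ with the same proof, so the bracket has variance $O(n)=o(b_k^2)$. Put
$x=b_k/(4\sqrt n)$. By Chebyshev's inequality, for large $n$,
$$P_1:=\pr(V\geq x)\geq np_k/8\geq n^{-s}.$$
In contrast, $P_2:=\int_x^\infty\bar\nu\leq2\exp(-x^2/(2K_0+2\tau))$. As
$x^2\geq B^2(\log n)/16$, we can fix $B$ so that
$\log(P_1/P_2)-1\geq x^2/(4K_0+4\tau)$. The data processing inequality, applied
to the indicator of $[x,\infty)$, now gives
$$D(V\|\bar\nu)\geq P_1\Big(\log\frac{P_1}{P_2}-1\Big)
\geq c\,np_kx^2=\frac{c}{64}\,b_k^{-s}\geq c'r_n .\qedhere$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
The upper bounds follow from Theorem \ref{t:upper}, since
$\mathcal J_1=\mathcal D_1=0$ for symmetric systems. Theorem \ref{t:lower}
gives the first lower bound for $s<2$, and the second for $s<4$. For $s\geq2$,
apply Theorem \ref{t:upper} to independent centred Bernoulli$(1/3)$ variables,
for which $\gamma_3^2$ has order $1/n$. For the symmetric case with $s\geq4$,
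apply it to independent random signs, for which $\gamma_4^2$ has order $1/n^2$.
\end{proof}

\section{Proof of the cumulant expansion}\label{s:stein}

It remains to prove Proposition \ref{p:stein}. We start with two forms of
Newman's covariance inequality \cite{newman}.

\begin{lemma}\label{l:newman}
Let $S=(S_i)$ and $T=(T_j)$ be square integrable and jointly FKG. Lipschitz
conditions below are needed only on boxes containing the ranges.
\begin{enumerate}
\item[(a)] If $F$ is $a_i$-Lipschitz in its $i$th argument and $G$ is
$b_j$-Lipschitz in its $j$th, then
$|\cov(F(S),G(T))|\leq\sum_{i,j}a_ib_j\cov(S_i,T_j)$.
\item[(b)] Suppose that $S,T$ are bounded, $T$ is scalar, and $T'$ is a copy of
$T$ independent of $S$. If $F(y,x)$ is smooth and $\partial_xF$ is
$a_i$-Lipschitz in $y_i$, then
$|\ep F(S,T)-\ep F(S,T')|\leq\sum_ia_i\cov(S_i,T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the FKG inequality to the increasing functions
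$\sum a_iS_i\pm F$ and $\sum b_jT_j\pm G$, and add the results in pairs. In (b)
the difference equals $\int\cov(\partial_xF(S,x),I(T>x))\,dx$. By the same
argument the integrand is at most $\sum a_i\cov(S_i,I(T>x))$ in modulus, and
this integrates to the stated bound.
\end{proof}

In particular, clipping keeps covariances non-negative and does not increase
them. Put $\epsilon=M/n$, and note that
$$\epsilon\leq Ln^{-1/2},\qquad|\xi_u|\leq2\Lambda/M .$$
Fix the least even integer $p\geq2s+2$, and let $N=(p+1)^2$. For $u\in A$ let
$B_u=\{u'\in A:\|u'-u\|<NM^{1/d}\}$, a set of at most $CM$ sites. Write
$\kappa_j(u)$ for the joint cumulant of $\xi_u$ and $j-1$ copies of $W_{B_u}$.

\begin{lemma}\label{l:cum}
Parts (a) and (b) of Proposition \ref{p:stein} hold. Further,
\begin{align}
\sum_{u\in A}\kappa_j(u)&=\begin{cases}\kappa_j+O(L\theta),&2\leq j<s+2,\\
O(L\theta),&s+2\leq j\leq N+1,\end{cases}\label{e:loc}\\
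\ep W_B^p&\leq L\epsilon\theta\qquad\mbox{whenever }B\subset B_u.\label{e:mom}
\end{align}
\end{lemma}

\begin{proof}
Fix $2\leq j\leq N+1$. For $\mathbf u=(u_1,\ldots,u_j)$ and real $m\geq1$, let
$c_m(\mathbf u)$ be the joint cumulant of $X_{u_1},\ldots,X_{u_j}$, each
clipped at $m^\lambda$. It is a fixed linear combination of products of
moments. We need two bounds on it.

The first uses the usual largest gap argument (see for example \cite{dl}). If
$\mathbf u$ has diameter $r$, we can split its entries into two non-empty
groups at distance at least $r/j$. The cumulant would vanish if the groups were
independent. Applying Lemma \ref{l:newman}(a) to each mixed moment, we get
\begin{equation}\label{e:gap}
|c_m(\mathbf u)|\leq Cm^{\lambda(j-2)}\sum_{i<l}\cov(X_{u_i},X_{u_l})
I(\|u_i-u_l\|\geq r/j).
\end{equation}

For the second, let $m\leq m'\leq2m$. Using independent copies of the system,
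write each product of moments as the expectation of a product of $j$ clipped
variables. Changing $m$ to $m'$ alters this product by at most
$Cm^{\lambda j}$, and only if some variable exceeds $m^\lambda$ in modulus. By
Condition \ref{c:tail} this has probability at most
$jKm^{-2\lambda-1-\alpha}$. So
\begin{equation}\label{e:clip}
|c_{m'}(\mathbf u)-c_m(\mathbf u)|\leq Cm^{\lambda(j-2)-1-\alpha}.
\end{equation}

Now fix $u_1$, and regard
$\Sigma_m(\mathbf u)=c_m(\mathbf u)I(\max_i\|u_i-u_1\|<Nm^{1/d})$ as an element
of $\ell^1$ in the variables $u_2,\ldots,u_j$. Then $\|\Sigma_1\|_1\leq C$, and
we claim that
$$\|\Sigma_{m'}-\Sigma_m\|_1\leq Cm^{(1+\lambda)(j-2)-\alpha}
=Cm^{(1+\lambda)(j-2-s)}.$$
On the $O(m^{j-1})$ tuples counted in $\Sigma_m$, use (\ref{e:clip}). The new
tuples have diameter at least $m^{1/d}$, and for these we use (\ref{e:gap}).
There the sum over $u_l$ is at most $Cm^{-\alpha}$ by Condition \ref{c:cov},
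and the other free indices have $O(m^{j-2})$ values. This proves the claim.

We sum over dyadic scales. For $j<s+2$, $\Sigma_m$ converges to the unclipped
cumulant $c_\infty$, with
$$\|c_\infty\|_1\leq C,\qquad\|c_\infty-\Sigma_M\|_1\leq Cb^{j-2-s}.$$
For every $j$ we have $\|\Sigma_M\|_1\leq C+Lb^{j-2-s}$. Sum over
$\mathbf u\in A^j$ and multiply by $n^{-j/2}$. Since
$n^{1-j/2}b^{j-2-s}=\Lambda^{j-2}\theta$, we obtain Proposition
\ref{p:stein}(a) and (\ref{e:loc}).

For $j=2$ we have $c_M\geq\Sigma_M$, so $\var U-\var W\leq C\theta$. Both $W$
and $U-W$ are increasing functions of the $X_u$, which gives
$\var(U-W)\leq C\theta$. By Taylor's theorem and Lemma \ref{l:newman}(a), for
$h\in\mathcal H$,
$$|\ep h(U)-\ep h(W)|\leq\cov(W,U-W)+\tfrac12\var(U-W)
=\tfrac12(\var U-\var W).$$
This proves Proposition \ref{p:stein}(b).

Finally, a set $B\subset B_u$ has diameter less than $2NM^{1/d}$. The bound on
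$\|\Sigma_M\|_1$, with $2N$ in place of $N$, shows that the $j$th cumulant of
$W_B$ has modulus at most
$\epsilon(Cn^{1-j/2}+L\theta)\leq C\epsilon^{j/2}+L\epsilon\theta$. Writing the
moment in terms of cumulants gives
$\ep W_B^p\leq C\epsilon^{p/2}+L\epsilon\theta$, and
$\epsilon^{p/2-1}\leq L\theta$ by the choice of $p$.
\end{proof}

To prove part (c) we remove successive shells around each site. The device is
due to Tikhomirov \cite{tikh}, and was applied to characteristic functions of
FKG sums in \cite{birkel,bulinski}. Here we use a bounded number of shells,
each with volume comparable to that of the droplet $F$ in the last section.

\begin{proof}[Proof of Proposition \ref{p:stein}(c)]
Fix $u\in A$. For $0\leq i<N$, let $Y_i$ be the sum of $\xi_{u'}$ over those
$u'\in A$ with $i\leq\|u'-u\|/M^{1/d}<i+1$. Put $T_{-1}=W$ and
$T_i=W-Y_0-\cdots-Y_i$. Choose $C_1$ so that $\sum_i|Y_i|\leq C_1\Lambda/2$. By
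Condition \ref{c:cov},
\begin{equation}\label{e:far}
\cov(\xi_u,T_l)\leq K\theta/n\quad(l\geq0),\qquad
\cov(Y_i,T_l)\leq C\epsilon\theta\quad(l>i).
\end{equation}
The letter $Y$ will stand for the sum of any subset of the $Y_i$. Such a sum
has $\ep Y=0$, $|Y|\leq L$, $\ep Y^2\leq C\epsilon$ and
$\ep Y^p\leq L\epsilon\theta$.

Let $\delta_yg(x)=g(x+y)-g(x)$ and
$\nabla_{i,l}=\delta_{Y_i}\cdots\delta_{Y_{l-1}}$, with $\nabla_{i,i}$ the
identity. Since $T_{l-1}=T_l+Y_l$, induction on $k$ gives
\begin{equation}\label{e:shell}
g(T_{i-1})=\sum_{l=i}^{i+k-1}(\nabla_{i,l}g)(T_l)+(\nabla_{i,i+k}g)(T_{i+k-1}).
\end{equation}
In the $l$th term of the sum, the shell $l$ separates $T_l$ from the other
variables.

\medskip\noindent{\it Step 1: expanding $\ep\xi_uf(W)$.}
Apply (\ref{e:shell}) to $f$ with $i=0$ and $k=2p+1$, multiply by $\xi_u$, and
take expectations.

We first bound the last term. Let $\psi(y)=\min(|y|,|y|^p)$, a $p$-Lipschitz
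function. If $y=\max|y_l|$ then, treating $y\leq1$ and $y>1$ separately,
$$\|\delta_{y_1}\cdots\delta_{y_p}g\|_\infty\leq
2^p\psi(y)\max(\|g'\|_\infty,\|g^{(p)}\|_\infty).$$
Using this twice, $|\nabla_{0,2p+1}f|\leq C[f]\,\omega\omega'$, where
$\omega=\sum_{l<p}\psi(Y_l)$ and $\omega'=\sum_{p<l\leq2p}\psi(Y_l)$. By Lemma
\ref{l:newman}(a), (\ref{e:mom}) and (\ref{e:far}),
$$\ep\omega\omega'\leq(L\epsilon\theta)^2+C\epsilon\theta\leq C\epsilon\theta.$$
As $|\xi_u|\leq2\Lambda/M$, the last term contributes at most
$C\Lambda\theta[f]/n$.

In each other term, replace $T_l$ by an independent copy. By Lemma
\ref{l:newman}(b) with $S=(\xi_u,Y_0,\ldots,Y_{l-1})$, this costs at most
$$C\|f'\|_\infty\frac\theta n+C\frac\Lambda M\|f''\|_\infty\,\epsilon\theta
\leq\frac{C\theta}n(\|f'\|_\infty+\Lambda[f]).$$
For fixed $x$, $\ep\xi_u\nabla_{0,l}f(x)$ is a signed sum of terms
$\ep\xi_uf(x+Y)$. Expand each to order $p-1$ in $Y$. The constant term
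vanishes, and $|\ep\xi_uY^j|\leq L/n$ by Lemma \ref{l:newman}(a). By
(\ref{e:mom}), the remainder is at most
$(L\theta/n)\sup_{|y|\leq C_1\Lambda/2}|f^{(p)}(x+y)|$. At $x=T_l$ this
supremum is at most $f^*(W)$. Thus
\begin{equation}\label{e:one}
\ep\xi_uf(W)=\sum_{l=1}^{2p}\sum_{j=1}^{p-1}a_{l,j}\,\ep f^{(j)}(T_l)
+O(\err(f)/n),\qquad|a_{l,j}|\leq L/n .
\end{equation}

\medskip\noindent{\it Step 2: returning from $T_l$ to $W$.}
Let $g=f^{(j)}$, with $1\leq j\leq N-p$, and use (\ref{e:shell}) with $k=p$. By
H\"older's inequality and (\ref{e:mom}), the last term has expectation
$O(L\epsilon\theta[f])$. In the terms with $l>i$, again replace $T_l$ by an
independent copy and expand to order $p-1$. Both operations cost
$O(L\epsilon\theta[f])$. The terms of order zero cancel, those of order one
have mean zero, and $|\ep Y^r|\leq L\epsilon$ for $2\leq r<p$. So
$$\ep g(T_i)-\ep g(T_{i-1})=\sum_{l=i+1}^{i+p-1}\sum_{r=2}^{p-1}
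a'_{i,l,r}\,\ep g^{(r)}(T_l)+O(L\epsilon\theta[f]),\qquad
|a'_{i,l,r}|\leq L\epsilon .$$
Summing over $i$ expresses $\ep f^{(j)}(T_l)-\ep f^{(j)}(W)$, up to the same
error, as a combination of boundedly many terms $\ep f^{(j')}(T_{l'})$. The
coefficients are $O(L\epsilon)$, and $j+2\leq j'<j+p$ and $l'<l+p$.

Substitute this relation into (\ref{e:one}) $p$ times. All shell indices and
orders of derivatives stay below $N$. The terms still involving some $T_l$ are
then $O(L\epsilon^p[f]/n)$. Together with the accumulated errors they total at
most $L\epsilon\theta[f]/n\leq C\theta[f]/n$. Hence
\begin{equation}\label{e:two}
\ep\xi_uf(W)=\sum_{j=1}^Nc_{u,j}\,\ep f^{(j)}(W)+O(\err(f)/n),
\end{equation}
where the coefficients $c_{u,j}$ depend only on the joint law of
$(\xi_u,Y_0,\ldots,Y_{N-1})$.

\medskip\noindent{\it Step 3: identifying the coefficients.}
The proof of (\ref{e:two}) also applies with $W$ replaced by
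$S=W_{B_u}=Y_0+\cdots+Y_{N-1}$, with the same $n$ and $M$, and it produces the
same coefficients. For $1\leq k\leq N$ take $f(x)=x^k\chi(x/(C_1\Lambda))$,
where $\chi$ is the cutoff used earlier. This equals $x^k$ near the range of
$S$, and its derivatives of order at most $N$ are bounded by $L$. So
$$\ep\xi_uS^k=\sum_{j=1}^k\binom kj\,j!\,c_{u,j}\,\ep S^{k-j}+O(L\theta/n).$$
By the recursion relating moments and cumulants, the same equations hold
without error when $j!\,c_{u,j}$ is replaced by $\kappa_{j+1}(u)$. The system
is triangular, with unit diagonal and entries bounded by $L$. Therefore
$$j!\,c_{u,j}=\kappa_{j+1}(u)+O(L\theta/n).$$
Sum (\ref{e:two}) over $u\in A$ and apply (\ref{e:loc}). The errors in the
coefficients contribute at most $L\theta\,\ep f^*(W)$, which completes the
proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{be} D. Bakry and M. \'Emery. Diffusions hypercontractives. In
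{\it S\'eminaire de Probabilit\'es XIX}, 177--206. Springer, 1985.

\bibitem{barbour} A. D. Barbour. Asymptotic expansions based on smooth
functions in the central limit theorem. {\it Probab. Theory Related Fields},
72:289--303, 1986.

\bibitem{barron} A. R. Barron. Entropy and the central limit theorem.
{\it Ann. Probab.}, 14:336--342, 1986.

\bibitem{birkel} T. Birkel. On the convergence rate in the central limit
theorem for associated processes. {\it Ann. Probab.}, 16:1685--1698, 1988.

\bibitem{bcg1} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Rate of
convergence and Edgeworth-type expansion in the entropic central limit theorem.
{\it Ann. Probab.}, 41:2479--2512, 2013.

\bibitem{bcg2} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Fisher
information and the central limit theorem. {\it Probab. Theory Related Fields},
159:1--59, 2014.

\bibitem{bgl} S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of
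Hamilton--Jacobi equations. {\it J. Math. Pures Appl.}, 80:669--696, 2001.

\bibitem{bb} K. Bo{\l}botowski and G. Bouchitt\'e. Sharp inequalities between
Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$.
arXiv:2511.00232, 2025.

\bibitem{bulinski} A. V. Bulinski. Rate of convergence in the central limit
theorem for fields of associated random variables. {\it Theory Probab. Appl.},
40:136--144, 1995.

\bibitem{cg} J. T. Cox and G. Grimmett. Central limit theorems for associated
random variables and the percolation model. {\it Ann. Probab.}, 12:514--528,
1984.

\bibitem{dl} P. Doukhan and S. Louhichi. A new weak dependence condition and
applications to moment inequalities. {\it Stochastic Process. Appl.},
84:313--342, 1999.

\bibitem{epw} J. D. Esary, F. Proschan and D. W. Walkup. Association of random
variables, with applications. {\it Ann. Math. Statist.}, 38:1466--1474, 1967.

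\bibitem{gw} L. Goldstein and N. Wiroonsri. Stein's method for positively
associated random variables with applications to the Ising and voter models,
bond percolation, and contact process. arXiv:1603.05322, 2016.

\bibitem{johnson} O. Johnson. An information-theoretic Central Limit Theorem
for finitely susceptible FKG systems. arXiv:math/0109156, 2001.

\bibitem{jb} O. Johnson and A. R. Barron. Fisher information inequalities and
the central limit theorem. {\it Probab. Theory Related Fields}, 129:391--409,
2004.

\bibitem{la} T. Liu and M. Austern. Wasserstein-$p$ bounds via cumulant-based
Edgeworth expansion for $\alpha$-mixing random fields. arXiv:2309.07031, 2023.

\bibitem{newman} C. M. Newman. Normal fluctuations and the FKG inequalities.
{\it Comm. Math. Phys.}, 74:119--128, 1980.

\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality.
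{\it J. Funct. Anal.}, 173:361--400, 2000.

\bibitem{rio} E. Rio. Upper bounds for minimal distances in the central limit
theorem. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.

\bibitem{tikh} A. N. Tikhomirov. On the convergence rate in the central limit
theorem for weakly dependent random variables. {\it Theory Probab. Appl.},
25:790--809, 1980.

\end{thebibliography}

\end{document}
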